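\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\FW}{\mathrm{FW}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}

\title{A covering theorem for conic formulations that contain the factor width cone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many conic blocks are needed to describe an inner approximation of the positive semidefinite cone that contains all $n\times n$ matrices of \emph{factor width} at most $k$. Auxiliary variables are unrestricted, and the blocks may be arbitrary proper cones, measured by the complexity values of their self-concordant barriers. We prove that a description with complexity values at most $d_1,\ldots,d_N$ exists if and only if the $k$-subsets of an $n$-set can be covered by sets of sizes at most $d_1,\ldots,d_N$. Optimal formulations are therefore given by covering designs. The theorem holds for any family of supports, and it shows that clique merging attains all feasible block sizes for chordal cones. The question arises from the predictor-corrector method of Kirschner and de Klerk [arXiv:2301.06368, 2023], and the answer extends results of Fawzi, Averkov and Saunderson on the positive semidefinite cone.
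\end{abstract}

\section{Introduction}\label{sec:intro}
The cost of solving a semidefinite program depends strongly on its block structure, since many small matrix variables can be processed independently of each other. For this reason one often replaces the cone $\Sy^n_+$ of positive semidefinite (psd) matrices by the cone $\FW_n(k)$ of matrices of factor width at most $k$ \cite{Boman,AM}. Kirschner and de Klerk \cite{KdK} designed an interior point method around the standard description of this cone, which has $\binom nk$ psd blocks of order $k$. They point out that a practical advantage has not been established for $k>2$, and they name cones with fewer blocks, such as those of \cite{Zheng}, as a possible way forward.

We ask how far this can be taken. As an inner approximation, any cone $\cK$ with $\FW_n(k)\subseteq\cK\subseteq\Sy^n_+$ is at least as good as $\FW_n(k)$. Such a cone could be described with auxiliary variables, with blocks that are unrelated to principal submatrices, or with second order, exponential and hyperbolicity cones. \emph{Given a budget of $N$ blocks of prescribed complexities, when does such a cone $\cK$ exist?} There is an obvious construction: choose index sets $V_1,\ldots,V_N$ such that every $k$-set lies in one of them, and add up psd matrices supported on these sets. We prove that no other construction does better, even by a single block.

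The closest earlier results concern the size of the largest block. Fawzi \cite{Fawzi} showed that $\Sy^3_+$ has no description by second order cones. Averkov \cite{Averkov} used Ramsey's theorem to show that $\Sy^k_+$ has no description by finitely many smaller psd blocks, and Saunderson \cite{Saunderson} extended this to blocks with short chains of faces. For the cones $\cK$ above these theorems give one block of order at least $k$. They do not say how many such blocks are needed. Lower bounds on the number of blocks are known for the correlation polytope \cite{FP} and for metric approximations of $\Sy^n_+$ \cite{SP}. These concern other sets and are not exact counts. We are not aware of earlier work on the question above.

\subsection{The factor width cone}
We write $[n]=\{1,\ldots,n\}$, and $\Sy^n$ for the space of symmetric $n\times n$ matrices. For $J\subseteq[n]$ let $\R^J$ be the space of vectors in $\R^n$ supported in $J$. Given a nonempty family $\cJ$ of nonempty subsets of $[n]$, define
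\[
\FW(\cJ)=\mathrm{cone}\{xx^T : x\in\R^J,\ J\in\cJ\}.
\]
If $\cJ$ consists of all $k$-subsets, this is $\FW_n(k)$. A matrix lies in $\FW(\cJ)$ exactly when it is a sum $\sum_{J\in\cJ}Y_J$ of psd matrices, with $Y_J$ supported on $J\times J$. The dual cone is
\[
\FW(\cJ)^*=\{S\in\Sy^n : S_{J,J}\succeq0\text{ for all }J\in\cJ\},
\]
and it is used as an outer approximation of $\Sy^n_+$; see \cite{BDMS}. We will treat inner and outer approximations together.

\subsection*{Outline of the paper}
Section \ref{sec:lifts} contains the definitions, the two main theorems and the idea of their proof. The technical part follows. Section \ref{sec:barriers} bounds what a single block can represent, and Section \ref{sec:assign} assigns a block to each $J\in\cJ$. In Section \ref{sec:count} we combine the two and derive consequences. Section \ref{sec:discussion} discusses the scope of the results.

\section{Conic lifts and coverings}\label{sec:lifts}
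A convex cone in a Euclidean space is \emph{proper} if it is closed, pointed and has nonempty interior.

\begin{definition}
A convex cone $\cK\subseteq\Sy^n$ has a \emph{lift with blocks} $C_1,\ldots,C_N$, where the $C_t$ are nonzero proper cones, if there are affine maps $\pi,\cM_1,\ldots,\cM_N$ on some space $\R^p$ such that
\[
\cK=\{\pi(w) : w\in\R^p,\ \cM_t(w)\in C_t\text{ for all }t\in[N]\}.
\]
\end{definition}

Linear equations in $w$ can be eliminated by parametrizing their solution set, so they are free of charge. We measure a block by the complexity value (barrier parameter) $\vartheta\ge1$ of a self-concordant barrier on its interior, in the sense of \cite{NN}. The usual barriers have $\vartheta=1$ for $\R_+$, $\vartheta=d$ for $\Sy^d_+$, and $\vartheta=2$ for a second order cone of any dimension. We do not assume that the blocks are semialgebraic or that their barriers are computable.

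\begin{definition}
A \emph{$(d_1,\ldots,d_N)$-covering} of $\cJ$ is a list of sets $V_1,\ldots,V_N\subseteq[n]$ with $|V_t|\le d_t$ such that every $J\in\cJ$ is contained in some $V_t$.
\end{definition}

\subsection{Main results}

\begin{theorem}\label{thm:main}
For positive integers $d_1,\ldots,d_N$ the following are equivalent.
\begin{enumerate}[(a)]
\item The family $\cJ$ has a $(d_1,\ldots,d_N)$-covering.
\item Some convex cone $\cK$ with $\FW(\cJ)\subseteq\cK\subseteq\Sy^n_+$ has a lift with blocks $\Sy^{d_1}_+,\ldots,\Sy^{d_N}_+$.
\item Some convex cone $\cK$ with $\FW(\cJ)\subseteq\cK\subseteq\Sy^n_+$ has a lift with blocks $C_1,\ldots,C_N$, where $C_t$ has a self-concordant barrier of complexity value $\vartheta_t<d_t+1$.
\end{enumerate}
The same holds if the inclusions in (b) and (c) are replaced by $\Sy^n_+\subseteq\cK\subseteq\FW(\cJ)^*$.
\end{theorem}

A second measure of a block $C$, used by Saunderson \cite{Saunderson}, depends only on its faces. Let the \emph{height} $h(C)$ be the largest number of strict inclusions in a chain of nonempty faces of $C$. Thus $h(\Sy^d_+)=d$. For a subspace $L\subseteq\R^n$, the psd matrices with range in $L$ form a face of $\Sy^n_+$, whose \emph{rank} is $\dim L$.

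\begin{theorem}\label{thm:height}
Let $2\le k\le n$, and let the convex cone $\cK\subseteq\Sy^n_+$ have a lift with blocks $C_1,\ldots,C_N$.
\begin{enumerate}[(i)]
\item If $\FW_n(k)\subseteq\cK$, then $\sum_{t=1}^N\binom{h(C_t)}{k}\ge\binom nk$.
\item If $h(C_t)\le k$ for all $t$, then the number of rank $k$ faces of $\Sy^n_+$ contained in $\cK$ is at most the number of blocks of height $k$.
\end{enumerate}
\end{theorem}

Both bounds are attained by the standard description of $\FW_n(k)$. The faces in (ii) may be in arbitrary position. Since $\Sy^{k+1}_+$ has infinitely many faces of rank $k$, part (ii) is a quantitative form of the results of \cite{Fawzi,Averkov,Saunderson} quoted in the introduction.

\subsection*{Idea of the proof}
A lift splits the function $(x^Ty)^2$ into $N$ nonnegative terms, one for each block. We color the pair $(x,y)$ by a block that contributes at least the average share. For a generic $y$, we assign to $J$ a color that occurs arbitrarily close to an open set of orthogonal pairs $(x,y)$ with $x\in\R^J$. The union $V_t$ of the sets assigned to block $t$ is our candidate for the covering. If these sets form a connected hyper-graph, small perturbations of $y$ produce a triangular matrix of order $|V_t|$ that block $t$ must represent on its own. Different connected components are then decoupled by rescaling the coordinates of $y$, and a Ramsey theorem lets us do so without changing the assignment.

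Combining a factorization with a coloring argument is the strategy of \cite{Fawzi,Averkov,Saunderson}. Localization at generic points and separation of scales appear, in algebraic form, in the non-representability proofs of \cite{Scheiderer} and \cite{BKT}. The new step is to make one assignment for all $J\in\cJ$ simultaneously, so that the demands placed on a block can be added up.

\section{Barrier functionals and factorizations}\label{sec:barriers}
In this section and the next, $\cL$ is a finite nonempty family of nonzero subspaces of $\R^n$, and $\cX$ is their union. We call a convex cone $\cK\subseteq\Sy^n$ \emph{admissible} for $\cL$ in either of the following cases:
\begin{itemize}
\item (inner case) $\cK\subseteq\Sy^n_+$, and $xx^T\in\cK$ for all $x\in\cX$;
\item (outer case) $\cK\supseteq\Sy^n_+$, and $x^TSx\ge0$ for all $x\in\cX$ and $S\in\cK$.
\end{itemize}
The cones in Theorem \ref{thm:main} are admissible for $\cL=\{\R^J:J\in\cJ\}$.

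\begin{definition}
A matrix $R$ \emph{factors through} a proper cone $C$ if there are a face $F$ of $C$ and vectors $a_i\in F$, $b_j\in F^*$ such that $R$ or $R^T$ equals $(\langle a_i,b_j\rangle)_{i,j}$. The dual cone $F^*$ is taken in the ambient space of $C$.
\end{definition}

This property is preserved when rows or columns are multiplied by positive numbers. The next lemma is the factorization theorem of Gouveia, Parrilo and Thomas \cite{GPT}. We include the proof because we need the factors to be Borel measurable.

\begin{lemma}\label{lem:factor}
Suppose a cone that is admissible for $\cL$ has a lift with blocks $C_1,\ldots,C_N$. Then there are Borel functions $\kappa_t:\cX\times\R^n\to\R_+$ such that
\begin{equation}\label{eq:split}
\sum_{t=1}^N\kappa_t(x,y)=(x^Ty)^2,
\end{equation}
and every finite matrix $(\kappa_t(x_i,y_j))_{i,j}$ factors through $C_t$.
\end{lemma}

\begin{proof}
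Call the cone $\cK$. Let $(A,B)=(\cX,\R^n)$ in the inner case and $(A,B)=(\R^n,\cX)$ in the outer case. Then $uu^T\in\cK$ for $u\in A$, and $v^TSv\ge0$ for $v\in B$ and $S\in\cK$.

Put $\cM=(\cM_1,\ldots,\cM_N)$ and $W=\cM^{-1}(C_1\times\cdots\times C_N)$. Let $F$ be the smallest face of the product cone that contains $\cM(W)$. Then $F=F_1\times\cdots\times F_N$ for faces $F_t$ of $C_t$, and $\cM(W)$ meets the relative interior of $F$. For $v\in B$, the affine function $v^T\pi(w)v$ is nonnegative on $W$. It vanishes at some $w_0\in W$, because $0\in\cK$. On the affine space $\cM^{-1}(\mathrm{span}\,F)$ the constraint $\cM(w)\in F$ is strictly feasible. By conic duality there is $b\in F^*$ such that $v^T\pi(w)v-\langle b,\cM(w)\rangle$ is nonnegative on this affine space. This affine function is therefore constant there, and its value at $w_0$ is at most zero. Hence
\begin{equation}\label{eq:mult}
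v^T\pi(w)v=\langle b,\cM(w)\rangle\quad\text{for all }w\in W.
\end{equation}

Let $b(v)=(b_1(v),\ldots,b_N(v))$ be the element of $F^*=F_1^*\times\cdots\times F_N^*$ of least norm that satisfies \eqref{eq:mult}. For $u\in A$, let $w(u)$ be the element of $W$ of least norm with $\pi(w(u))=uu^T$. Each of these maps selects the point of least norm in the nonempty convex fibers of a closed set. The least norm is lower semicontinuous, so the graph of the selection is Borel. A map between Polish spaces with Borel graph is Borel \cite[Theorem 14.12]{Kechris}. Finally,
\[
(u^Tv)^2=\sum_{t=1}^N\langle\cM_t(w(u)),b_t(v)\rangle .
\]
We let $\kappa_t(x,y)$ be the $t$-th term, with $(u,v)=(x,y)$ in the inner case and $(u,v)=(y,x)$ in the outer case.
\end{proof}

A block cannot factor a large matrix that is triangular or nearly diagonal. To prove this we need a lower bound of Nesterov, which we restate in the special case that we use.

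\begin{theorem}[Nesterov {\cite[Theorem 4.3.1]{Nesterov}}]\label{thm:nesterov}
Let the proper cone $C$ have a self-concordant barrier of complexity value $\vartheta$. Let $z\in\mathrm{int}\,C$, $a_1,\ldots,a_r\in C\setminus\{0\}$ and $\beta_1,\ldots,\beta_r>0$. If $z-\sum_ja_j\in C$ and $z-\beta_ja_j\notin\mathrm{int}\,C$ for all $j$, then $\vartheta\ge\sum_j1/\beta_j$.
\end{theorem}

\begin{lemma}\label{lem:rank}
Let the $r\times r$ matrix $R$ factor through $C$.
\begin{enumerate}[(i)]
\item If $R$ is triangular with positive diagonal, then $r\le h(C)$.
\item Suppose $R_{ii}\ge1$ for all $i$ and $R_{ij}\le\varepsilon$ for all $i\ne j$, where $\varepsilon\ge0$. If $C$ has a self-concordant barrier of complexity value $\vartheta$, then $r\le(1+r\varepsilon)\vartheta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both hypotheses are invariant under transposition, so we may assume $R_{ij}=\langle a_i,b_j\rangle$ with $a_i\in F$ and $b_j\in F^*$.

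(i) Reversing the order of the indices if necessary, we have $R_{ij}=0$ for $j<i$. The sets
\[
F^{(j)}=\{a\in F:\langle a,b_1\rangle=\cdots=\langle a,b_j\rangle=0\},\qquad 0\le j\le r,
\]
are nested faces of $C$, and $a_j\in F^{(j-1)}\setminus F^{(j)}$ for $j\in[r]$.

(ii) Since $F=C\cap\mathrm{span}\,F$, the cone $F^*$ is the closure of $C^*+F^\perp$. Hence for $\eta\in(0,1)$ there are $b_j'\in C^*$ with $|\langle a_i,b_j'\rangle-R_{ij}|\le\eta$ for all $i,j$. In particular $\langle a_j,b_j'\rangle>0$. Take $e\in\mathrm{int}\,C$ and set
\[
z=e+\sum_ia_i,\qquad\beta_j=\frac{\langle z,b_j'\rangle}{\langle a_j,b_j'\rangle}.
\]
The point $z-\beta_ja_j$ is orthogonal to the nonzero vector $b_j'\in C^*$, so it is not interior to $C$. We apply Theorem \ref{thm:nesterov} and let first $e\to0$ and then $\eta\to0$. This gives
\[
\vartheta\ge\sum_{j=1}^r\frac{R_{jj}}{\sum_iR_{ij}}\ge\frac r{1+r\varepsilon}.\qedhere
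\]
\end{proof}

\section{Assigning blocks to subspaces}\label{sec:assign}
Fix functions $\kappa_t$ as in Lemma \ref{lem:factor}. The \emph{color} of a pair $(x,y)\in\cX\times\R^n$ with $x^Ty\ne0$ is the least $t$ such that $\kappa_t(x,y)\ge(x^Ty)^2/N$. Orthogonal pairs have no color. By \eqref{eq:split}, every $\kappa_t$ vanishes on them.

Let $D$ be the open dense set of all $y\in\R^n$ that are not orthogonal to any $L\in\cL$. For $y\in D$, let $P_L(y)$ be the orthogonal projection onto $L\cap y^\perp$. Its entries are rational functions of $y$ without poles in $D$. For nonempty $\cF\subseteq\cL$ define
\[
\rho(\cF)=\max_{y\in D}\ \dim\sum_{L\in\cF}(L\cap y^\perp).
\]
The dimension on the right is the rank of $\sum_{L\in\cF}P_L(y)$, so the maximum is attained on a dense subset of $D$.

\begin{definition}\label{def:system}
Let $r=\rho(\cF)$. A \emph{$(t,\cF)$-system at $y$} consists of pairs $(x_0,y_0),\ldots,(x_r,y_r)$ of color $t$ such that
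\begin{enumerate}[(i)]
\item each $x_i$ lies in a member of $\cF$;
\item $y_0=y$, and each $y_i-y$ lies in $\sum_{L\in\cF}L$;
\item $x_i^Ty_j=0$ whenever $1\le i\le r$, $0\le j\le r$ and $j\ne i$.
\end{enumerate}
\end{definition}

As the blocks are arbitrary, we understand genericity in the sense of Baire category. A set is \emph{meager} if it is a countable union of nowhere dense sets, and \emph{comeager} if its complement is meager. We use three standard facts; see \cite[Section 8 and Theorem 21.6]{Kechris}.
\begin{enumerate}
\item[(B1)] In a locally compact metric space every comeager set is dense.
\item[(B2)] In a Euclidean space, every Borel set and every projection of a Borel set differs from an open set by a meager set.
\item[(B3)] The preimage of a meager set under a continuous open map is meager.
\end{enumerate}
We also use that a map is open if it has a continuous local right inverse through each point of its domain.

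The following lemma is the core of the argument.

\begin{lemma}\label{lem:assign}
There is a comeager subset $Y$ of $D$ with the following property. For each $y\in Y$ there is a map $c:\cL\to[N]$ such that a $(t,\cF)$-system at $y$ exists for every $t\in[N]$ and every nonempty $\cF\subseteq c^{-1}(t)$.
\end{lemma}

Before proving it, we construct the sets that determine $c$. Fix $L\in\cL$ and let
\[
I_L=\{(x,y)\in L\times D : x^Ty=0\}.
\]
This set is closed and nowhere dense in $L\times D$. Let $E_{L,t}$ be the Borel set of pairs in $L\times D$ that have color $t$. By (B2) it differs by a meager set from an open set $O_{L,t}\subseteq(L\times D)\setminus I_L$. The union of $O_{L,1},\ldots,O_{L,N}$ is comeager and hence dense, so their closures in $L\times D$ cover $I_L$. Define
\[
G_{L,t}=\text{the interior, relative to }I_L,\text{ of }I_L\cap\overline{O_{L,t}}.
\]
When finitely many closed sets cover a space, their interiors have dense union. Thus $\bigcup_tG_{L,t}$ is dense in $I_L$.

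The projection $I_L\to D$ is surjective. It is also open, since $y'\mapsto(P_L(y')x,y')$ is a continuous right inverse through $(x,y)$. Let $Y_{L,t}$ be the image of $G_{L,t}$ under this projection. We conclude that
\begin{equation}\label{eq:dense}
\text{each }Y_{L,t}\text{ is open, and }\bigcup_{t\in[N]}Y_{L,t}\text{ is dense in }D.
\end{equation}

\begin{lemma}\label{lem:local}
Let $t\in[N]$ and let $\cF\subseteq\cL$ be nonempty. A $(t,\cF)$-system exists at all points of $\bigcap_{L\in\cF}Y_{L,t}$ outside a meager set.
\end{lemma}

\begin{proof}
The set $Z$ of points at which a $(t,\cF)$-system exists is a projection of a Borel set. If the lemma fails, then by (B2) there is a nonempty open set $U\subseteq\bigcap_{L\in\cF}Y_{L,t}$ such that $Z\cap U$ is meager. We derive a contradiction. Write $r=\rho(\cF)$.

\emph{Step 1: orthogonal configurations.} Choose $y^\circ\in U$ at which the maximum defining $\rho(\cF)$ is attained. For $L\in\cF$, the set $\{x:(x,y^\circ)\in G_{L,t}\}$ is a nonempty open subset of $L\cap(y^\circ)^\perp$, so it spans that space. We can therefore pick $r$ linearly independent vectors from these sets, belonging to the subspaces $L_1,\ldots,L_r\in\cF$, say, where repetitions are allowed. Pick any $L_0\in\cF$. Let $\Omega$ be the set of all $\omega=(y,x_0,\ldots,x_r)$ such that
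\[
y\in U,\qquad(x_i,y)\in G_{L_i,t}\ \text{ for }0\le i\le r,\qquad x_1,\ldots,x_r\text{ are linearly independent}.
\]
By construction $\Omega$ is nonempty. It is relatively open in the closed subset of $D\times L_0\times\cdots\times L_r$ given by the equations $x_i^Ty=0$. In particular it is locally compact.

\emph{Step 2: perturbations.} For $\omega\in\Omega$, let $u_1,\ldots,u_r$ be the basis of $\mathrm{span}\{x_1,\ldots,x_r\}$ dual to $x_1,\ldots,x_r$. Thus $x_i^Tu_i=1$ and $x_i^Tu_j=0$ for distinct $i,j\in[r]$. Let $u_0(y)=z/\|z\|^2$, where $z$ is the orthogonal projection of $y$ onto $L_0$, so that $u_0(y)^Ty=1$. All these vectors depend continuously on $\omega$. For $\delta\in\R$ set
\[
\Phi_0(\omega,\delta)=(x_0+\delta u_0(y),\,y),\qquad\Phi_i(\omega,\delta)=(x_i,\,y+\delta u_i)\quad(i\in[r]).
\]
We regard $\Phi_i$ as a map into $L_i\times D$, defined on the open set $\Omega_i\subseteq\Omega\times\R$ where its second component lies in $D$. Note that $\Omega_i$ contains $\Omega\times\{0\}$, and that the two components of $\Phi_i(\omega,\delta)$ have inner product $\delta$.

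We claim that each $\Phi_i$ is open. Fix $(\omega,\delta)\in\Omega_i$, let $(\hat x,\hat y)\in L_i\times D$ be close to $\Phi_i(\omega,\delta)$, and put $\delta'=\hat x^T\hat y$. We define $\omega'=(y',x_0',\ldots,x_r')$ as follows. If $i=0$, let
\[
y'=\hat y,\qquad x_0'=\hat x-\delta'u_0(\hat y),\qquad x_j'=P_{L_j}(\hat y)x_j\quad(j\in[r]).
\]
If $i\ge1$, first let $x_i'=\hat x$ and $x_j'=P_{L_j}(\hat y)x_j$ for $j\in[r]\setminus\{i\}$. These vectors are close to $x_1,\ldots,x_r$, because $x_j$ is orthogonal to $y+\delta u_i$ for $j\in[r]\setminus\{i\}$. So they are linearly independent and have a dual basis $u_1',\ldots,u_r'$. Then let
\[
y'=\hat y-\delta'u_i',\qquad x_0'=P_{L_0}(y')x_0 .
\]
In both cases $x_j'\in L_j$ and $(x_j')^Ty'=0$ for $0\le j\le r$. The point $(\omega',\delta')$ depends continuously on $(\hat x,\hat y)$, and it equals $(\omega,\delta)$ when $(\hat x,\hat y)=\Phi_i(\omega,\delta)$. Hence it lies in $\Omega_i$ for nearby $(\hat x,\hat y)$, and $\Phi_i(\omega',\delta')=(\hat x,\hat y)$. This proves the claim.

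\emph{Step 3: reaching color $t$ in all pairs at once.} Let $H_i$ be the set of $\omega\in\Omega$ such that $\Phi_i(\omega,\delta)\in O_{L_i,t}$ for some $\delta$. This set is open, and we show that it is dense. Let $H\subseteq\Omega$ be open and $\omega\in H$. By Step 2, the image of $(H\times\R)\cap\Omega_i$ under $\Phi_i$ is open. It contains the point $\Phi_i(\omega,0)=(x_i,y)$, which lies in $G_{L_i,t}$ and hence in the closure of $O_{L_i,t}$. So the image meets $O_{L_i,t}$, which means that $H$ meets $H_i$.

It follows that $H_0\cap\cdots\cap H_r$ is nonempty. Therefore
\[
Q=\{(\omega,\delta_0,\ldots,\delta_r) : \Phi_i(\omega,\delta_i)\in O_{L_i,t}\text{ for }0\le i\le r\}
\]
is a nonempty open subset of $\Omega\times\R^{r+1}$. The maps that send a point of $Q$ to $\Phi_i(\omega,\delta_i)$ are continuous and open. So is the map that sends it to $y$: a local right inverse is obtained by moving $y$ to $y'$, replacing each $x_i$ by $P_{L_i}(y')x_i$, and keeping the $\delta_i$. The sets $O_{L_i,t}\setminus E_{L_i,t}$ and $Z\cap U$ are meager. By (B3) and (B1), some point of $Q$ satisfies
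\[
y\notin Z\qquad\text{and}\qquad\Phi_i(\omega,\delta_i)\in E_{L_i,t}\ \text{ for }0\le i\le r.
\]
At this point the pairs
\[
(x_0+\delta_0u_0(y),\,y),\quad(x_1,\,y+\delta_1u_1),\quad\ldots,\quad(x_r,\,y+\delta_ru_r)
\]
have color $t$ and satisfy conditions (i) and (ii) of Definition \ref{def:system}. They satisfy (iii) because $x_i^Ty=0$ for $i\in[r]$, and $x_i^Tu_j=0$ for distinct $i,j\in[r]$. Thus $y\in Z$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:assign}]
By \eqref{eq:dense}, the set $\bigcap_{L\in\cL}\bigcup_tY_{L,t}$ is open and dense in $D$. Let $Y$ be what remains of it after removing the meager sets of Lemma \ref{lem:local} for the finitely many pairs $(t,\cF)$. For $y\in Y$, let $c(L)$ be any $t$ with $y\in Y_{L,t}$.
\end{proof}

\section{Counting the blocks}\label{sec:count}
For coordinate subspaces we identify $J$ with $\R^J$ and view a family $\cF\subseteq\cJ$ as a hyper-graph on the union of its members. We first compute $\rho$ in this case.

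\begin{lemma}\label{lem:components}
If the connected components of $\cF\subseteq\cJ$ have vertex sets $U_1,\ldots,U_m$, then $\rho(\cF)=\sum_{a=1}^m(|U_a|-1)$.
\end{lemma}

\begin{proof}
For $y\in D$, the space $\sum_{J\in\cF}(\R^J\cap y^\perp)$ is contained in $\bigoplus_a(\R^{U_a}\cap y^\perp)$, which has the stated dimension. Let $y$ be the all-ones vector. Then the first space contains $e_i-e_j$ whenever $i,j$ lie in a common member of $\cF$, and hence whenever they lie in a common component. So the two spaces coincide for this $y$.
\end{proof}

\subsection*{Blocks of bounded height}

\begin{proof}[Proof of Theorem \ref{thm:height}]
Let $\cL$ be any finite nonempty family of $k$-dimensional subspaces whose faces lie in $\cK$. Then $\cK$ is admissible for $\cL$. Take $y$ and $c$ from Lemma \ref{lem:assign} and put $\cL_t=c^{-1}(t)$. For a $(t,\cL_t)$-system at $y$, the matrix $(\kappa_t(x_i,y_j))_{i,j}$ is triangular with positive diagonal. Lemma \ref{lem:rank}(i) gives
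\begin{equation}\label{eq:height}
\rho(\cL_t)+1\le h(C_t)\qquad\text{whenever }\cL_t\ne\emptyset.
\end{equation}

For (i), let $\cL$ consist of all $k$-subsets of $[n]$. If $\cL_t$ is nonempty, choose one vertex in each of its components and identify these vertices. By Lemma \ref{lem:components} and \eqref{eq:height}, the resulting hyper-graph has at most $h(C_t)$ vertices. Its edges are still $k$-sets, and they are still distinct because $k\ge2$. Hence $|\cL_t|\le\binom{h(C_t)}k$, and we sum over $t$.

For (ii), note that $\rho(\{L\})=k-1$ for $L\in\cL$. If $L,L'\in\cL$ are distinct, choose $x\in L\setminus L'$. The hyperplane $x^\perp$ is not covered by finitely many subspaces of codimension $k\ge2$, so it contains a point $z\in D$. The vector $x$ lies in $L\cap z^\perp$ but not in the $(k-1)$-dimensional space $L'\cap z^\perp$. Hence $\rho(\{L,L'\})\ge k$. By \eqref{eq:height}, each nonempty $\cL_t$ therefore has exactly one member, and its block has height $k$.
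\end{proof}

\subsection*{Blocks of bounded complexity value}
Inequality \eqref{eq:height} accounts for all vertices of one component, but it misses one vertex in each further component. To recover these vertices we use the following classical result.

\begin{theorem}[Gallai's theorem, see {\cite[Section 2.3]{GRS}}]\label{thm:gallai}
For every coloring of $\mathbb Z^n$ with finitely many colors and every finite set $S\subset\mathbb Z^n$, there are $s\in\mathbb Z^n$ and an integer $q\ge1$ such that $s+qS$ is monochromatic.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Assume (a). In the inner case, let $\cK$ consist of all sums $\sum_tY_t$, where $Y_t$ is psd and supported on $V_t\times V_t$. In the outer case, let $\cK=\{S\in\Sy^n:S_{V_t,V_t}\succeq0\text{ for all }t\}$. Padding the blocks with zeros gives (b). The barrier $-\log\det$ shows that (b) implies (c).

Now assume (c), in either the inner or the outer case. Choose $T>1$ so large that
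\begin{equation}\label{eq:T}
(1+nN/T^2)\,\vartheta_t<d_t+1\qquad\text{for all }t\in[N].
\end{equation}
Apply Lemmas \ref{lem:factor} and \ref{lem:assign} to $\cL=\{\R^J:J\in\cJ\}$. The set $D$ contains the open positive orthant, and positive diagonal matrices act on this orthant by homeomorphisms. A countable intersection of comeager sets is comeager. So there is a positive vector $y^*$ such that
\[
y(s):=(T^{s_1}y_1^*,\ldots,T^{s_n}y_n^*)\in Y\qquad\text{for all }s\in\mathbb Z^n .
\]
For each $s$, Lemma \ref{lem:assign} provides a map $c_s:\cJ\to[N]$ belonging to $y(s)$. There are only finitely many such maps. By Theorem \ref{thm:gallai} with $S=\{0,1\}^n$, there are $s$, $q\ge1$ and a single map $c$ that belongs to all points $y(s+q\mathbf 1_U)$ with $U\subseteq[n]$. We abbreviate these points by $y^U$. Thus $y^U$ arises from $y(s)$ by multiplying the coordinates in $U$ by $\Lambda=T^q\ge T$.

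Let $V_t$ be the union of the sets in $c^{-1}(t)$. Every $J\in\cJ$ lies in $V_{c(J)}$, so it remains to show that $|V_t|\le d_t$. Fix $t$ with $V_t\ne\emptyset$. Let $\cF_1,\ldots,\cF_m$ be the connected components of $c^{-1}(t)$, with vertex sets $U_1,\ldots,U_m$. By Lemmas \ref{lem:assign} and \ref{lem:components}, for each $a\in[m]$ there is a $(t,\cF_a)$-system
\[
(x_{a,i},y_{a,i}),\qquad0\le i\le|U_a|-1,
\]
at the point $y^{U_a}$. Altogether these are $|V_t|$ pairs of color $t$.

Let $a\ne b$. The vector $y_{b,j}$ differs from $y(s)$ only on $U_b$, so on $U_a$ it agrees with $\Lambda^{-1}y_{a,0}$. Since $x_{a,i}$ is supported in $U_a$, we obtain
\begin{equation}\label{eq:cross}
x_{a,i}^Ty_{b,j}=\Lambda^{-1}x_{a,i}^Ty_{a,0}\qquad(a\ne b).
\end{equation}
Consider the matrix $R$ of order $|V_t|$ with entries
\[
R_{(a,i),(b,j)}=\frac{N\,\kappa_t(x_{a,i},y_{b,j})}{(x_{a,i}^Ty_{a,i})^2}.
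\]
It factors through $C_t$, and its diagonal entries are at least $1$ by the definition of the colors. Recall that $0\le\kappa_t(x,y)\le(x^Ty)^2$. By Definition \ref{def:system}(iii) and \eqref{eq:cross}, all off-diagonal entries in the rows $(a,i)$ with $i\ge1$ vanish. Also by \eqref{eq:cross},
\[
R_{(a,0),(b,0)}\le N/\Lambda^2\le N/T^2\qquad(a\ne b).
\]
The only other off-diagonal entries are in the positions $((a,0),(b,j))$ with $j\ge1$. Multiply all rows with $i\ge1$ by a number $\sigma>0$, and all columns with $j\ge1$ by $1/\sigma$. This divides those entries by $\sigma$ and changes no others. For large $\sigma$ we obtain a matrix that factors through $C_t$, has diagonal entries at least $1$, and has off-diagonal entries at most $N/T^2$. Lemma \ref{lem:rank}(ii) and \eqref{eq:T} yield
\[
|V_t|\le(1+nN/T^2)\,\vartheta_t<d_t+1.
\]
This proves (a).
\end{proof}

\subsection*{Consequences}
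For $2\le k\le d\le n$, let the \emph{covering number} $\mathrm{Cov}(n,d,k)$ be the least number of $d$-subsets of $[n]$ such that every $k$-subset lies in one of them.

\begin{corollary}\label{cor:design}
Consider all lifts of convex cones between $\FW_n(k)$ and $\Sy^n_+$ whose blocks have barriers of complexity value at most $d$. The least possible number of blocks is $\mathrm{Cov}(n,d,k)$. This remains true if blocks of complexity value less than $k$ are not counted.
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:main} with $d_t=k-1$ for the blocks of complexity value less than $k$, and $d_t=d$ for the others. A set of size at most $k-1$ contains no $k$-set.
\end{proof}

For $d=k$ the minimum is $\binom nk$, so the description used in \cite{KdK} is optimal. For example, a cone between $\FW_n(2)$ and $\Sy^n_+$ needs $\binom n2$ second order cones, regardless of their dimensions and of the number of linear inequalities. In general
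\[
\mathrm{Cov}(n,d,k)\ge\binom nk\Big/\binom dk,
\]
with equality exactly when a Steiner system with these parameters exists. By R\"odl's theorem \cite{Rodl}, the ratio of the two sides tends to $1$ as $n\to\infty$ with $d,k$ fixed. For $n=q^2+q+1$ with $q\ge2$, we find that some cone between $\FW_n(2)$ and $\Sy^n_+$ has a lift with $n$ psd blocks of order $q+1$ if and only if there is a projective plane of order $q$.

\begin{corollary}\label{cor:work}
If a convex cone between $\FW_n(k)$ and $\Sy^n_+$ has a lift whose blocks have barriers of complexity values $\vartheta_1,\ldots,\vartheta_N$, then $\sum_t\vartheta_t^{\,j}\ge n^j$ for all $j\in[k]$.
\end{corollary}

\begin{proof}
Theorem \ref{thm:main} with $d_t=\lfloor\vartheta_t\rfloor$ gives a covering with $|V_t|\le\vartheta_t$. The Cartesian powers $V_t^{\,j}$ cover $[n]^j$.
\end{proof}

In two cases the theorem also characterizes the lifts of the cone $\FW(\cJ)$ itself.

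\begin{corollary}\label{cor:chordal}
Let $G$ be a chordal graph on $[n]$. The cone of psd matrices whose off-diagonal entries vanish outside the edges of $G$ has a lift with blocks $\Sy^{d_1}_+,\ldots,\Sy^{d_N}_+$ if and only if the maximal cliques of $G$ have a $(d_1,\ldots,d_N)$-covering.
\end{corollary}

\begin{proof}
By \cite{AHMR} this cone equals $\FW(\cJ)$, where $\cJ$ is the family of maximal cliques. So the condition is necessary by Theorem \ref{thm:main}. Conversely, take the cone $\cK$ from Theorem \ref{thm:main}(b) and impose the sparsity pattern by linear equations.
\end{proof}

Taking a disjoint union of cliques, we see that $\Sy^{n_1}_+\times\cdots\times\Sy^{n_m}_+$ has a lift with blocks $\Sy^{d_1}_+,\ldots,\Sy^{d_N}_+$ exactly when items of sizes $n_1,\ldots,n_m$ can be packed into bins of capacities $d_1,\ldots,d_N$. Deciding whether such a lift exists is therefore strongly NP-complete \cite{GJ}.

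\begin{corollary}\label{cor:sdd}
For $n\ge2$, the cone $\FW_n(2)$ has a lift whose blocks are $\Sy^{d_1}_+,\ldots,\Sy^{d_N}_+$ and finitely many copies of $\R_+$ if and only if the $2$-subsets of $[n]$ have a $(d_1,\ldots,d_N)$-covering.
\end{corollary}

\begin{proof}
Necessity follows from Theorem \ref{thm:main}, since a set of size one contains no pair. For sufficiency take $\cK$ from Theorem \ref{thm:main}(b). It is enough to show that $X\in\FW_n(2)$ if and only if some $Z\in\cK$ satisfies $Z_{ii}=X_{ii}$ for all $i$ and $Z_{ij}\le-|X_{ij}|$ for all $i\ne j$.

By \cite{Boman}, a symmetric matrix $X$ lies in $\FW_n(2)$ exactly when its comparison matrix, with diagonal entries $X_{ii}$ and off-diagonal entries $-|X_{ij}|$, is psd. If $X\in\FW_n(2)$, its comparison matrix thus also lies in $\FW_n(2)\subseteq\cK$ and can serve as $Z$. Conversely, any $Z$ as above is psd and is its own comparison matrix. So it is a sum of psd $2\times2$ blocks, one for each pair $\{i,j\}$. These blocks remain psd when $Z_{ij}$ is replaced by $X_{ij}$, and then they add up to $X$.
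\end{proof}

\section{Discussion and future prospects}\label{sec:discussion}
We close with some remarks on what the results imply for algorithms and on what they leave open.

\subsection*{Parallelization}
A dense Cholesky factorization of order $d$ costs about $d^3/3$ flops. For $k\ge3$, Corollary \ref{cor:work} gives $\sum_td_t^3\ge n^3$ for every semidefinite formulation of a cone between $\FW_n(k)$ and $\Sy^n_+$. To leading order, dense factorization of all blocks is thus never less total work than factorizing one matrix of order $n$, although it may be easier to distribute. If each of $N$ processors holds one block, the same corollary shows that some block has order at least $nN^{-1/k}$. Invertible congruences preserve both $\Sy^n_+$ and the blocks of a lift, so these statements also hold after the rescaling used in \cite{KdK}. They concern formulations, and are not lower bounds on the running time of arbitrary algorithms.

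\subsection*{Other families of subspaces}
The proof of Theorem \ref{thm:main} uses that different components can be rescaled independently, and its analogue for arbitrary families of subspaces is false. Indeed, $2^q$ equally spaced lines in $\R^2$ generate the cone over a regular $2^q$-gon inside $\Sy^2_+$. This cone has a lift with $O(q)$ copies of $\R_+$ \cite{BTN}. The example also shows that Theorem \ref{thm:height}(ii) fails for $k=1$. It would be interesting to know for which families of subspaces a covering theorem holds.

\subsection*{Exact and approximate descriptions}
Two questions remain open here. First, for $3\le k<d$, Corollary \ref{cor:design} gives only a lower bound on the number of psd blocks of order $d$ in a lift of $\FW_n(k)$ itself. We do not know whether Corollary \ref{cor:sdd} extends to this range when blocks of order less than $k$ are free. Second, our proof relies on the exact zeros of $(x^Ty)^2$. If $\cK$ only has to contain $\FW_n(k)$ approximately, sufficiently many linear inequalities will do, and one would like to know the trade-off between their number, the number of larger blocks, and the accuracy.

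\end{document}
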